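\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\ball{\mathbb{B}}
\newcommand\MM{\mathcal{M}}
\newcommand\TT{\mathcal{T}}
\newcommand\one{\mathbf{1}}
\newcommand\dd{\,\mathrm{d}}
\newcommand\weakly{\rightharpoonup}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\abs[1]{\lvert#1\rvert}
\newcommand\dual[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\graph}{graph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\Lip}{Lip}

\title{Superposition operators with non-maximal proto-derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, on every bounded domain $\Omega$ of dimension $d\ge2$, a maximally monotone superposition operator from $H_0^1(\Omega)$ to $H^{-1}(\Omega)$ can have a proto-derivative which is not maximally monotone. For the sign graph, this happens at the solution of $-\Delta u+\Sign(u)\ni f$ for some $f$ which lies in $L^p(\Omega)$ for all $p<\infty$. For a suitable continuous nonlinearity with everywhere differentiable scalar resolvent, the graph of the proto-derivative can be a single point. In both examples the solution operator is weakly directionally differentiable, and its weak derivative contains a strange term in the sense of Cioranescu and Murat. For $d=1$ and graphs of at most linear growth, a proto-derivative is maximally monotone whenever it exists.
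\end{abstract}

\noindent\textbf{Keywords:} Maximal monotone operator, proto-derivative, variational inequality of the second kind, directional differentiability, strange term

\smallskip
\noindent\textbf{MSC:} 49J53, 49K40, 47H05, 35J87, 35B27

\section{Introduction}
We show that proto-derivatives can lose maximal monotonicity in the model problem
\begin{equation}\label{eq:pde}
	-\Delta u+\beta(u)\ni f,\qquad u\in H_0^1(\Omega),
\end{equation}
where $\Omega\subset\R^d$ is any bounded domain, $d\ge2$, and $\beta$ is a maximally monotone graph on $\R$. The question is prompted by \cite[Corollary~3]{W}, where Wachsmuth constructs a maximally monotone operator on $\ell^2$ whose proto-derivative is the operator $Z$ with $\graph(Z)=\{(0,0)\}$. Nothing of this kind happens in finite dimensions, see \cite[Theorem~12.32]{RW}, and one might hope that a scalar nonlinearity rules it out as well.

We give two examples for $d\ge2$. In Theorem~\ref{thm:sign}, $\beta$ is the sign graph, so that \eqref{eq:pde} is the standard variational inequality of the second kind, and $f$ belongs to $L^p(\Omega)$ for all $p<\infty$. We make no claim about bounded $f$. In Theorem~\ref{thm:general}, we prescribe a finite measure $\mu\ge0$ in $H^{-1}(\Omega)$ and construct $\beta$ and $u$ such that the proto-derivative is the restriction of $h\mapsto\beta'(u)h$ to the functions vanishing $\mu$-a.e. The resolvent of this $\beta$ is differentiable on all of $\R$, and the Lebesgue measure yields $Z$. In both cases, the difference quotients of the solution operator converge weakly in every direction, and we compute their limit and the defect of strong convergence. For graphs of at most linear growth, no such example exists if $d=1$ or if $\beta$ is Lipschitz continuous, see Theorem~\ref{thm:positive}.

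The earlier results on \eqref{eq:pde} which are closest to ours are positive ones. The solution operator is directionally differentiable on all of $H^{-1}(\Omega)$ for the obstacle problem \cite{Mignot} and for $\beta(y)=\abs{y}^\alpha\operatorname{sign}(y)$ with $0<\alpha<1$ \cite[Theorem~4.8]{Christof}. For the sign graph, weak and strong directional differentiability were obtained in \cite{DM} and \cite{ChM}, respectively, under structural assumptions on the zero set of $u$. Whenever strong directional differentiability holds, the proto-derivative is maximally monotone by \cite[Theorem~4]{W}. We do not know of an earlier non-maximal proto-derivative for \eqref{eq:pde}.

We rely on the test functions of Cioranescu and Murat \cite{CM} for perforated domains. That perforations can generate general measures is known from \cite{DMM}. Such measures appear in \cite{RaW} as limits of derivatives for the obstacle problem, taken at varying base points. Our task is to produce them from the difference quotients at one base point and for all small step sizes. To this end, $u$ is given small plateaus, each of which acts as a hole for a limited range of step sizes only. They take over the role of the moving basis vectors in \cite{W}.

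We write $H:=H_0^1(\Omega)$, with inner product $(v,w):=\int_\Omega\nabla v\cdot\nabla w\dd x$ and norm $\norm\cdot$, and $H^*:=H^{-1}(\Omega)$. Further, $v^\pm:=\max\{\pm v,0\}$, $\abs A$ is the Lebesgue measure of $A$, $\ball(x,r)$ is an open ball, and $[v]_A$ is the mean value of $v$ over a solid or a surface $A$. The constant $C$ may change from line to line.

\section{Proto-derivatives and weak limits of resolvents}
Let $\beta\colon\R\rightrightarrows\R$ be maximally monotone and of at most linear growth, i.e., $\abs z\le C(1+\abs y)$ for $z\in\beta(y)$. The superposition operator
\[
	B\colon H\rightrightarrows H^*,\qquad B(u):=\{\lambda\in L^2(\Omega)\mid\lambda\in\beta(u)\text{ a.e.}\}
\]
is the subdifferential of the continuous convex functional $j(u):=\int_\Omega\int_0^{u(x)}\beta(y)\dd y\dd x$. Hence it is maximally monotone. Since $-\Delta$ is the Riesz map of $H$, the solution operator $S:=(-\Delta+B)^{-1}$ of \eqref{eq:pde} is the resolvent of $B$.

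Given $\lambda\in B(u)$, $f:=-\Delta u+\lambda$ and $\tau>0$, we set
\begin{gather*}
	B_\tau(h):=\frac{B(u+\tau h)-\lambda}{\tau},\qquad
	S_\tau(g):=\frac{S(f+\tau g)-S(f)}{\tau},\\
	Q_\tau(h):=\frac{j(u+\tau h)-j(u)-\tau\dual\lambda h}{\tau^2}\ge0 .
\end{gather*}
Then $B_\tau=\partial Q_\tau$, the map $S_\tau=(-\Delta+B_\tau)^{-1}$ is nonexpansive, and $S_\tau(g)$ minimizes
\[
	E_\tau(h):=\tfrac12\norm h^2+Q_\tau(h)-\dual gh .
\]
As in \cite{AR,W}, $B$ is proto-differentiable at $u$ relative to $\lambda$ if the inner and outer limits of $\graph(B_\tau)$ for $\tau\searrow0$, taken in the norm topology of $H\times H^*$, coincide. The common limit is the graph of the proto-derivative.

Until Section~\ref{sec:positive}, we assume $d\ge2$. Then $H$ embeds compactly into $L^{2d/(d-1)}(\Omega)$. Let $\MM$ be the set of finite Borel measures $\mu\ge0$ on $\Omega$ which belong to $H^*$. Using quasi-continuous representatives, we have $H\subset L^1(\mu)$ and $\dual\mu v=\int v\dd\mu$ for $\mu\in\MM$ and $v\in H$, see \cite[Section~6.4.3]{BS}.

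\begin{lemma}\label{lem:criterion}
Let $\mu\in\MM$, $0\le V\in L^d(\Omega)$ and $Q(h):=\frac12\int_\Omega Vh^2\dd x$. Let $N$ be one of the functionals $h\mapsto\int h^2\dd\mu$ and $h\mapsto\int(h^-)^2\dd\mu$. Assume the following.
\begin{enumerate}[label=(\alph*)]
\item If $\tau_k\searrow0$, $h_k\weakly h$ and $Q_{\tau_k}(h_k)$ is bounded, then
\[
	\liminf_{k\to\infty}Q_{\tau_k}(h_k)\ge Q(h),\qquad
	\liminf_{k\to\infty}\norm{h_k-h}^2\ge N(h).
\]
\item For all $\varphi\in C_c^\infty(\Omega)$ and $\eta>0$ there are $\varphi_\tau\weakly\varphi$ with
\[
	\limsup_{\tau\searrow0}Q_\tau(\varphi_\tau)\le Q(\varphi),\qquad
	\limsup_{\tau\searrow0}\norm{\varphi_\tau-\varphi}^2\le(1+\eta)^2N(\varphi).
\]
\end{enumerate}
Then, for every $g\in H^*$, the functional $E:=\frac12\norm\cdot^2+Q+\frac12N-g$ has a unique minimizer $h$, and
\begin{equation}\label{eq:defect}
	S_\tau(g)\weakly h,\qquad\norm{S_\tau(g)-h}^2\to N(h)\qquad\text{as }\tau\searrow0 .
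\end{equation}
Moreover, $B$ is proto-differentiable at $u$ relative to $\lambda$, and the graph of the proto-derivative is $\{(h,Vh)\mid h\in H,\ N(h)=0\}$.
\end{lemma}
\begin{proof}
We first note that $E$ has the same infimum on $C_c^\infty(\Omega)$ as on $H$. Indeed, the truncations of $v\in H$ converge to $v$ in $H$ and do not increase $N$. A bounded $v\in H$ is the limit in $H$ of a uniformly bounded sequence in $C_c^\infty(\Omega)$, and this sequence converges in $L^1(\mu)$, hence in $L^2(\mu)$.

From $E_\tau(S_\tau(g))\le E_\tau(0)=0$ we see that $S_\tau(g)$ and $Q_\tau(S_\tau(g))$ are bounded. Let $\tau_k\searrow0$ be such that $h_k:=S_{\tau_k}(g)$ has a weak limit $h$. We have $\norm{h_k}^2=\norm h^2+\norm{h_k-h}^2+o(1)$, and similarly for $\varphi_\tau$. Thus, (a) and (b) give
\[
	E(h)\le\liminf_{k\to\infty}E_{\tau_k}(h_k)\le\limsup_{k\to\infty}E_{\tau_k}(h_k)\le\inf_HE .
\]
Hence, $h$ is the minimizer of the strictly convex functional $E$, and $\frac12\norm{h_k-h}^2+Q_{\tau_k}(h_k)$ converges to $\frac12N(h)+Q(h)$. By (a), the two summands converge separately. A subsequence argument yields \eqref{eq:defect}.

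Next, suppose that $(h_k,\xi_k)\in\graph(B_{\tau_k})$ converges to $(h,\xi)$ for some $\tau_k\searrow0$, and set $g:=-\Delta h+\xi$. Since $h_k=S_{\tau_k}(-\Delta h_k+\xi_k)$ and $S_{\tau_k}$ is nonexpansive, $S_{\tau_k}(g)\to h$. By \eqref{eq:defect}, $h$ minimizes $E$ and $N(h)=0$. Then $N(h+t\varphi)\le t^2\int\varphi^2\dd\mu$ for $\varphi\in C_c^\infty(\Omega)$ and $t\in\R$. The optimality condition therefore reads $-\Delta h+Vh=g$, i.e., $\xi=Vh$.

Conversely, let $N(h)=0$ and $g:=-\Delta h+Vh$. Then $h$ minimizes $E-\frac12N$ and, consequently, $E$. By \eqref{eq:defect}, the points $(S_\tau(g),g+\Delta S_\tau(g))\in\graph(B_\tau)$ converge to $(h,Vh)$.
\end{proof}

\section{Perforations}
With $\omega$ denoting the area of the unit sphere in $\R^d$, we define
\[
	\Phi(r):=\frac1\omega\int_r^1s^{1-d}\dd s\qquad\text{for }r>0 .
\]
A \emph{cell} is a closed ball in $\Omega$ with center $x_i$ and radius $R_i\le1/2$, together with a concentric closed ball $T_i$ of radius $r_i\in(0,R_i/4]$, called its \emph{hole}. Let $\sigma_i$ be the uniform probability measure on $\partial\ball(x_i,R_i)$, and set
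\[
	q_i:=\frac1{\Phi(r_i)-\Phi(R_i)},\qquad
	\psi_i(x):=\min\bigl\{1,\;q_i\bigl(\Phi(\abs{x-x_i})-\Phi(R_i)\bigr)^+\bigr\}.
\]
The function $\psi_i$ equals $1$ on the hole and vanishes outside the cell. Polar coordinates give
\begin{equation}\label{eq:cell}
	(\psi_i,v)=q_i\bigl([v]_{\partial T_i}-\dual{\sigma_i}v\bigr)\quad\forall v\in H,
	\qquad\norm{\psi_i}^2=q_i\le Cr_i^{d-2}.
\end{equation}
We also need to compare mean values. Let $D\subset\Omega$ be a ball of radius $R\le1/2$ or a cube of side $R\le1/2$, let $\ball(x,R/2)\subset D$ and $r\le R/2$. For $v\in H$ and $c:=[v]_{\partial\ball(x,r)}$, we have
\begin{equation}\label{eq:means}
	[\abs{v-c}]_D+[\abs{v-c}]_{\partial D}\le C\,\Phi(r)^{1/2}\norm{\nabla v}_{L^2(D)} .
\end{equation}
Indeed, by polar coordinates and the Cauchy--Schwarz inequality, $c$ differs from $[v]_{\partial\ball(x,R/2)}$ by at most $\Phi(r)^{1/2}\norm{\nabla v}_{L^2(D)}$. It remains to use the Poincar\'e and trace inequalities and $R^{2-d}\le C\Phi(r)$.

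A \emph{perforation} for $\mu\in\MM$ consists of finite families of cells, one for each sufficiently large $n\in\N$, with the properties below. We call these families \emph{generations} and denote their (disjoint) index sets by $G_n$.
\begin{enumerate}[label=(P\arabic*)]
\item Distinct cells from generations $n$ and $n'$ are disjoint if $n\le n'\le3n$.
\item The largest radius in generation $n$ tends to $0$ as $n\to\infty$.
\item The measures $\nu_n:=n\sum_{i\in G_n}q_i\sigma_i$ have bounded mass and converge to $\mu/\log2$ in $H^*$.
\end{enumerate}
We write $\TT_n$ for the union of the holes of generation $n$. A \emph{window} is a family of intervals $I_\tau=(\alpha_\tau,\alpha'_\tau]$ with $\alpha_\tau\to\infty$ and $\alpha_\tau'/\alpha_\tau\to2$ as $\tau\searrow0$. Given a window, we set
\[
	G(\tau):=\bigcup_{n\in I_\tau}G_n,\qquad\Psi_\tau:=\sum_{i\in G(\tau)}\psi_i .
\]
The next lemma is the argument of \cite{CM} in this setting. Its limits do not depend on the window. This will allow us to disregard the generations which are just being switched on or off.

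\begin{lemma}\label{lem:strange}
Let a perforation for $\mu\in\MM$ and a window be given.
\begin{enumerate}[label=(\roman*)]
\item If $\varphi$ is Lipschitz continuous with compact support in $\Omega$, then $\varphi\Psi_\tau\weakly0$ and $\norm{\varphi\Psi_\tau}^2\to\int\varphi^2\dd\mu$.
\item If $\tau_k\searrow0$, $v_k\weakly v$ and $\sum_{i\in G(\tau_k)}q_i[\abs{v_k}]_{T_i}\to0$, then $\liminf_{k\to\infty}\norm{v_k-v}^2\ge\int v^2\dd\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
For small $\tau$, the cells in $G(\tau)$ are disjoint. Since $\sum_{n\in I_\tau}1/n\to\log2$, the measures
\[
	\mu_\tau:=\sum_{i\in G(\tau)}q_i\sigma_i=\sum_{n\in I_\tau}\frac{\nu_n}n
\]
converge to $\mu$ in $H^*$, and $\norm{\Psi_\tau}^2=\sum_{i\in G(\tau)}q_i$ is bounded. The Poincar\'e inequality on each cell and (P2) show $\Psi_\tau\to0$ in $L^2(\Omega)$. Hence $\Psi_\tau\weakly0$, $\varphi\Psi_\tau\weakly0$, and
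\[
	\norm{\varphi\Psi_\tau}^2=\sum_{i\in G(\tau)}q_i\varphi(x_i)^2+o(1)=\dual{\mu_\tau}{\varphi^2}+o(1).
\]
This proves (i).

For (ii), compactness of the trace operator on the unit ball and scaling give, for every $\varepsilon>0$,
\[
	[\abs{v_k}]_{\partial T_i}\le\varepsilon r_i^{1-d/2}\norm{\nabla v_k}_{L^2(T_i)}+C_\varepsilon[\abs{v_k}]_{T_i}.
\]
We multiply by $q_i$ and sum over $G(\tau_k)$. Since $q_i^2r_i^{2-d}\le Cq_i$, the first terms add up to at most $C\varepsilon\norm{v_k}$. Thus $\sum_{i\in G(\tau_k)}q_i[\abs{v_k}]_{\partial T_i}\to0$. Now let $\varphi\in C_c^\infty(\Omega)$. Since $v_k\to v$ and $\Psi_{\tau_k}\to0$ in $L^2(\Omega)$, the product rule and \eqref{eq:cell} yield
\[
	(v_k-v,\varphi\Psi_{\tau_k})=(\varphi v_k,\Psi_{\tau_k})+o(1)=-\dual{\mu_{\tau_k}}{\varphi v_k}+o(1)\to-\int\varphi v\dd\mu .
\]
Expanding $\norm{v_k-v+\varphi\Psi_{\tau_k}}^2\ge0$, we arrive at
\[
	\liminf_{k\to\infty}\norm{v_k-v}^2\ge2\int\varphi v\dd\mu-\int\varphi^2\dd\mu .
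\]
The supremum of the right-hand side over $\varphi$ is $\int v^2\dd\mu\in[0,\infty]$.
\end{proof}

\section{The sign operator}
In this section, $\beta=\Sign$ is the subdifferential of the absolute value. We start with a perforation which accumulates at a Cantor set. For an integer $b\ge2$, we define radii $R_n$ and $r_n$, shared by all cells of generation $n$, and numbers $t_n$ via
\[
	\Phi(R_n)=b^nn^{-4},\qquad\Phi(r_n)=\Phi(R_n)+nb^n,\qquad t_n:=b^n\abs{\ball(0,r_n)} .
\]
Then $r_n/R_n\to0$. Both $R_{n+1}/R_n$ and $r_{n+1}/r_n$ tend to $b^{-1/(d-2)}$ if $d\ge3$, and to $0$ if $d=2$. For large $b$, this limit is an arbitrarily small multiple of $b^{-1/d}$. We can therefore fix $b$ and $n_0$ such that, for all $n\ge n_0$,
\[
	4r_n\le R_n\le1/2,\qquad t_{n+1}\le t_n/2,
\]
and $\ball(0,R_n/2)$ contains $2b$ disjoint closed balls of radius $R_{n+1}$. Since $b^nR_n^d\to0$, we may also assume that $\Omega$ contains $2b^{n_0}$ disjoint closed balls of radius $R_{n_0}$.

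Half of the latter balls are called the \emph{nodes} of generation $n_0$, and the others are the cells of generation $n_0$. For each node of generation $n$ with center $x$, we choose $2b$ disjoint closed balls of radius $R_{n+1}$ in $\ball(x,R_n/2)$. Of these, $b$ become nodes and $b$ become cells of generation $n+1$. The $b^n$ cells of generation $n$ receive holes of radius $r_n$, so that
\[
	q_i=\frac1{nb^n}\quad\text{for }i\in G_n,\qquad\abs{\TT_n}=t_n .
\]
Let $\Gamma$ be the set of points which lie in a node of every generation. We use the compact sets
\[
	K:=\Gamma\cup\bigcup_{n\ge n_0}\TT_n,\qquad K_0:=\Gamma\cup\{x_i\mid i\in G_n,\ n\ge n_0\}.
\]

\begin{lemma}\label{lem:cantor}
These cells form a perforation for a measure $\mu\in\MM\setminus\{0\}$ supported in $\Gamma$. For small $r>0$, we have
\begin{equation}\label{eq:volume}
	\abs{\{\dist(\cdot,K_0)<r\}}\le Cr^2\abs{\log r}^5,\qquad
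	\abs{\{0<\dist(\cdot,K)<r\}}\le Cr .
\end{equation}
\end{lemma}
\begin{proof}
All cells are pairwise disjoint, $R_n\to0$, and each $\nu_n$ is a probability measure. Let $\hat\nu_n$ be the uniform probability measure on the boundaries of the nodes of generation $n$. We apply \eqref{eq:means} in each of the $b^{n-1}$ nodes $D$ of generation $n-1$ and obtain
\[
	\abs{\dual{\hat\nu_n-\hat\nu_{n-1}}v}+\abs{\dual{\nu_n-\hat\nu_{n-1}}v}
	\le Cb^{1-n}\Phi(R_n)^{1/2}\sum_D\norm{\nabla v}_{L^2(D)}\le Cn^{-2}\norm v .
\]
Thus, $\hat\nu_n$ and $\nu_n$ have a common limit in $H^*$, which is a probability measure on $\Gamma$. Multiplying it by $\log2$, we get $\mu$.

Let $R_n\le r<R_{n-1}$ with $n>n_0$. The radii decrease at least geometrically, so $n\le C\abs{\log r}$. Together with $b^{n-1}\le n^4\Phi(r)$ and $\Phi(r)\le Cr^{2-d}\abs{\log r}$, this gives
\begin{equation}\label{eq:count}
	b^nr^d\le Cr^2\abs{\log r}^5 .
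\end{equation}
The set $K_0$ is covered by the $b^n$ nodes of generation $n$ and at most $2b^n$ further points. This proves the first estimate. A point with $0<\dist(x,K)<r$ either satisfies $\dist(x,K_0)<2r$ or lies in the shell of width $r$ around a hole of radius larger than $r$. These shells have total volume at most $Cr\sum_nb^nR_n^{d-1}$, and the series converges by \eqref{eq:count} with $r=R_n$.
\end{proof}

Let $\rho$ be the regularized distance to $K$ from \cite[Chapter~VI, Theorem~2]{Stein}, extended by $0$ on $K$. It is comparable to $\dist(\cdot,K)$ and smooth outside $K$, with $\abs{\nabla\rho}\le C$ and $\abs{\nabla^2\rho}\le C/\rho$. We choose $\zeta\in C_c^\infty(\Omega\cap\{\rho<1/e\})$ with $0\le\zeta\le1$ and $\zeta=1$ near $K$. Let $\chi_n\ge0$ be smooth, supported in the cells of generation $n$, equal to $1$ on $\ball(x_i,R_n/2)$ for $i\in G_n$, and such that $\abs{\nabla^2\chi_n}\le CR_n^{-2}$. Finally, let $w\in H$ solve $-\Delta w=1$; it is smooth and positive in $\Omega$. We define
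\[
	u:=\zeta\rho^2\abs{\log\rho}^6+(1-\zeta)w+\sum_{n\ge n_0}t_{2n}\chi_n,\qquad f:=1-\Delta u .
\]

\begin{lemma}\label{lem:state}
The function $u$ belongs to $H$, is continuous in $\Omega$ and positive in $\Omega\setminus\Gamma$, and equals $t_{2n}$ on $\TT_n$. Moreover, $B(u)=\{1\}$ and $f\in L^p(\Omega)$ for all $p<\infty$.
\end{lemma}
\begin{proof}
Let $d<p<\infty$. By \eqref{eq:volume}, $\abs{\log\rho}^6$ belongs to $L^p(\Omega\setminus K)$. We multiply the first summand of $u$ by $\theta(\rho/\varepsilon)$, where $\theta$ is smooth, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. The products lie in $C_c^\infty(\Omega\setminus K)$ and converge uniformly to this summand as $\varepsilon\searrow0$. Their second derivatives are bounded by $C\abs{\log\rho}^6$. Hence, the first summand lies in $W_0^{2,p}(\Omega)$.

The second summand lies in $H$ and has a bounded Laplacian. The series converges in $W_0^{2,p}(\Omega)$, since $t_{2n}\le t_n\le Cb^nR_n^d$ and \eqref{eq:count} imply
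\[
	\norm{t_{2n}\nabla^2\chi_n}_{L^p}\le CR_n^{-2}(b^nR_n^d)^{1+1/p}\le CR_n^{2/p}\abs{\log R_n}^{5+5/p}.
\]
The assertions on the values of $u$ follow from its definition. As $\abs\Gamma=0$ by \eqref{eq:volume}, we get $B(u)=\{1\}$.
\end{proof}

Although $u$ is positive almost everywhere, the jump of $\Sign$ at $0$ remains visible in the derivative.

\begin{theorem}\label{thm:sign}
Let $d\ge2$ and $\beta=\Sign$, and let $\mu$, $u$ and $f\in\bigcap_{p<\infty}L^p(\Omega)$ be as constructed. Then $B$ is proto-differentiable at $u$ relative to $1$. The proto-derivative has the graph
\[
	\{(h,0)\mid h\in H,\ h\ge0\ \mu\text{-a.e.}\}
\]
and is not maximally monotone. For every $g\in H^*$, we have
\[
	S_\tau(g)\weakly h,\qquad\norm{S_\tau(g)-h}^2\to\int(h^-)^2\dd\mu\qquad\text{as }\tau\searrow0,
\]
where $h$ minimizes $\frac12\norm h^2+\frac12\int(h^-)^2\dd\mu-\dual gh$ over $H$.
\end{theorem}
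\begin{proof}
Since $\mu\ne0$, the stated graph is a proper subset of the graph of the zero operator. It is thus sufficient to verify the assumptions of Lemma~\ref{lem:criterion} with $V=0$ and $N(h)=\int(h^-)^2\dd\mu$. From $u>0$ a.e.\ we get
\[
	Q_\tau(h)=\frac2\tau\int_\Omega\Bigl(h^--\frac u\tau\Bigr)^+\dd x .
\]
For small $\tau$, let $m=m(\tau)$ be given by $t_{m+1}\le\tau<t_m$.

For (a), we use the window $I_\tau=(m/2,m]$. Then $t_n>\tau$ for $n\in I_\tau$, and $\sum_{n\in I_\tau}t_{2n}\le2\tau$. Since $u=t_{2n}$ on $\TT_n$, every $h\in H$ satisfies
\begin{align*}
	\sum_{i\in G(\tau)}q_i[h^-]_{T_i}
	&=\sum_{n\in I_\tau}\frac1{nt_n}\int_{\TT_n}h^-\dd x\\
	&\le\frac2m\sum_{n\in I_\tau}\Bigl(\frac1\tau\int_{\TT_n}\Bigl(h^--\frac u\tau\Bigr)^+\dd x+\frac{t_{2n}}\tau\Bigr)
	\le\frac{Q_\tau(h)+4}m .
\end{align*}
For a sequence as in (a), we have $h_k^\pm\weakly h^\pm$, and Lemma~\ref{lem:strange}(ii) applies to $v_k=h_k^-$. Positive and negative parts are orthogonal in $H$, so
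\[
	\norm{h_k-h}^2=\norm{h_k^+-h^+}^2+\norm{h_k^--h^-}^2+o(1).
\]
Together with $Q_\tau\ge0$, this gives (a).

For (b), we use the larger window $I_\tau=(m/2-\sqrt m,\,m+\sqrt m]$. Given $\varphi\in C_c^\infty(\Omega)$ with $\abs\varphi\le L$ and $\eta>0$, we set
\[
	\varphi_\tau:=\varphi+(1+\eta)\varphi^-\Psi_\tau .
\]
By Lemma~\ref{lem:strange}(i), $\varphi_\tau\weakly\varphi$ and $\norm{\varphi_\tau-\varphi}^2\to(1+\eta)^2N(\varphi)$. Since $\varphi_\tau\ge\varphi$,
\[
	Q_\tau(\varphi_\tau)\le\frac{2L}\tau\abs{A_\tau},\qquad\text{where }A_\tau:=\{\varphi_\tau<0,\ u<L\tau\}\subset\operatorname{supp}\varphi .
\]
It remains to show $\abs{A_\tau}=o(\tau)$. Since $q_i\le Cr_i^{d-2}$, there is $\delta\in(0,1)$, independent of $i$, such that $\psi_i\ge1/(1+\eta)$ on the enlarged hole $\ball(x_i,(1+\delta)r_i)$. We consider the enlarged holes of generation $n$ for small $\tau$.
\begin{itemize}
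\item If $n\in I_\tau$, then $\varphi_\tau\ge0$ on them, and they do not meet $A_\tau$.
\item If $n\le m/2-\sqrt m$, then $u\ge t_{2n}\ge4^{\sqrt m}\tau\ge L\tau$ on them, and they do not meet $A_\tau$.
\item Those with $n>m+\sqrt m$ have total volume at most $2^d\sum_{n>m+\sqrt m}t_n\le C2^{-\sqrt m}\tau$.
\end{itemize}
Finally, let $x\in A_\tau$ lie outside all enlarged holes. Then $\dist(x,K_0)\le(1+1/\delta)\dist(x,K)$. The function $u$ has a positive lower bound on $\operatorname{supp}\varphi\cap\{\zeta\ne1\}$, so $\zeta(x)=1$ if $\tau$ is small. Hence $\rho(x)<1/e$ and $\rho(x)^2\abs{\log\rho(x)}^6<L\tau$, which yields
\[
	\dist(x,K_0)\le C\rho(x)\le C\tau^{1/2}\abs{\log\tau}^{-3}.
\]
By \eqref{eq:volume}, these points form a set of measure at most $C\tau/\abs{\log\tau}$.
\end{proof}

The last part of the proof of Lemma~\ref{lem:criterion} identifies the directions of strong convergence.

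\begin{corollary}
In the setting of Theorem~\ref{thm:sign}, $S\colon H^*\to H$ is weakly directionally differentiable at $f$ in all directions. The difference quotients in direction $g$ converge strongly if and only if $(-\Delta)^{-1}g\ge0$ holds $\mu$-a.e. This fails for $g=-1$.
\end{corollary}

\section{Superposition operators with trivial proto-derivative}
We now fix an arbitrary $\mu\in\MM$ and construct both $u$ and $\beta$. The generations are provided by the following discretization, cf.\ \cite{DMM}.

\begin{lemma}\label{lem:grid}
Let $U\subset\Omega$ be open, let $0\le\gamma\in L^\infty(\Omega)$ vanish outside $U$, and let $\varepsilon>0$. Then there are finitely many disjoint cells in $U$, with radii and total volume at most $\varepsilon$, such that $\sum_iq_i\le\int_\Omega\gamma\dd x$ and $\norm{\sum_iq_i\sigma_i-\gamma}_{H^*}\le\varepsilon$.
\end{lemma}
\begin{proof}
Consider the closed cubes $D_i\subset U$ of a grid of width $s$ for which $q_i:=\int_{D_i}\gamma\dd x$ is positive. The part of $\gamma$ outside these cubes tends to $0$ in $L^2(\Omega)$ as $s\searrow0$. At the center of $D_i$ we place a cell with radii given by $\Phi(R_i)=s^{1-d}$ and $\Phi(r_i)=\Phi(R_i)+1/q_i$. Since $q_i\le Cs^d$, both $R_i/s$ and $r_i/R_i$ tend to $0$ uniformly in $i$. In particular, the total volume of the cells tends to $0$. There are at most $Cs^{-d}$ cubes, so \eqref{eq:means} gives
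\[
	\sum_i\Bigl|\int_{D_i}\gamma v\dd x-q_i\dual{\sigma_i}v\Bigr|
	\le Cs^ds^{(1-d)/2}\sum_i\norm{\nabla v}_{L^2(D_i)}\le Cs^{1/2}\norm v .
\]
The claim follows for small $s$.
\end{proof}

By cutting off, mollifying and taking convex combinations, we find $0\le\gamma_n\in C_c(\Omega)$ with bounded integrals and $\gamma_n\to\mu/\log2$ in $H^*$. Starting from $u_0:=0$, we recursively define generations $G_n$, numbers $a_n\ge1$ and Lipschitz functions $u_n\in H$. We write $\ell_n$ for the number of cells in $G_n$. In step $n\ge1$, we set
\[
	\Lambda_n:=n+\Lip(u_{n-1})+\max_{k\le3n}\norm{\gamma_k}_{L^\infty}+\sum_{k<n}a_k\ell_k,\qquad
	\varepsilon_n:=(2^{-n}/\Lambda_n)^d .
\]
Let $U_n$ be the complement in $\Omega$ of the cells of the generations $k\in[n/3,n)$. We obtain $G_n$ from Lemma~\ref{lem:grid}, applied to $U_n$, $\one_{U_n}\gamma_n/n$ and $\varepsilon_n$. Then we choose $a_n\ge1$ with
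\begin{equation}\label{eq:an}
	a_n\abs{T_i}\ge nq_i\qquad\forall i\in G_n .
\end{equation}
For $i\in G_n$, let $\chi_i$ be the continuous function which is $1$ on $T_i$, is $0$ outside the cell, and is affine in $\abs{x-x_i}$ in between. We define
\[
	u_n:=u_{n-1}+\sum_{i\in G_n}\chi_i\,(c_i-u_{n-1}),\qquad\text{where }\abs{c_i-u_{n-1}(x_i)}<R_i .
\]
Thus $u_n=c_i$ on $T_i$. For fixed $x\notin\TT_n$, the equation $u_n(x)=c_i$ describes a hyperplane in the space of vectors $(c_i)_{i\in G_n}$. By Fubini's theorem, we can choose the $c_i$ pairwise distinct and such that $u_n$ avoids the set $Y_n:=\{c_i\mid i\in G_n\}$ a.e.\ outside $\TT_n$. This completes step $n$.

These generations form a perforation for $\mu$. Indeed, (P1), (P2) and the bound on the masses hold by construction, and
\[
	\norm{\nu_n-\gamma_n}_{H^*}\le n\varepsilon_n+C\sum_{n/3\le k<n}\norm{\gamma_n}_{L^\infty}\varepsilon_k^{1/2}\le2^{-n}+C\sum_{k\ge n/3}2^{-k}\to0 .
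\]
The function $u_n-u_{n-1}$ is supported in a set of measure at most $\varepsilon_n$. It is bounded by $\Lambda_n\varepsilon_n$, and its gradient is bounded by $3\Lambda_n$. Hence, $u_n$ converges uniformly and in $H$ to a continuous function $u\in H$. If $X_n$ denotes the union of all cells of the generations $k>n$, then
\begin{equation}\label{eq:later}
	u=u_n\quad\text{outside }X_n,\qquad a_n\ell_n\abs{X_n}^{1/d}\le a_n\ell_n\sum_{k>n}\varepsilon_k^{1/d}\le2^{-n}.
\end{equation}
On the plateaus $P_n:=\TT_n\setminus X_n$, the function $u$ takes its values in $Y_n$.

We turn to the nonlinearity. For $s_n>0$, we set
\[
	\kappa_n(y):=\sum_{i\in G_n}\Bigl(1+\frac{\abs{y-c_i}}{s_n}\Bigr)^{-1/2},\qquad t_n:=\frac{s_n}{a_n}.
\]
We have $0\le\kappa_n\le\ell_n$, and $\kappa_n(u_n)\to\one_{\TT_n}$ a.e.\ as $s_n\searrow0$. Starting with $t_0:=1$, we successively choose $s_n$ so small that the points of $Y_n$ are more than $4t_n$ apart and
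\begin{equation}\label{eq:sn}
	a_n\norm{\kappa_n(u_n)-\one_{\TT_n}}_{L^d}\le2^{-n},\qquad
	a_n\ell_ns_n^{1/2}\le2^{-n},\qquad
	(\ell_n+1)s_n\le t_{n-1}/2 .
\end{equation}
In particular, $t_n\le t_{n-1}/2$. Let $b_n\colon\R\to[0,a_n]$ be continuous with
\[
	b_n(y)=\begin{cases}
		a_n&\text{if }2t_{2n}\le\dist(y,Y_n)\le t_n,\\
		0&\text{if }\dist(y,Y_n)\le t_{2n}\text{ or }\dist(y,Y_n)\ge2t_n .
	\end{cases}
\]
We define
\[
	\beta(y):=\sum_{n=1}^\infty\int_0^y(\kappa_n+b_n)(z)\dd z .
\]
The function $b_n$ turns $P_n$ into holes for step sizes between $t_{2n}$ and $t_n$. The functions $\kappa_n$ make $\beta$ differentiable in the extended sense, following an idea of Pompeiu \cite{Pompeiu}. For a function $\kappa\ge0$, let $M\kappa(y)$ be the supremum of its mean values over intervals with endpoint $y$.

\begin{lemma}\label{lem:beta}
The function $\beta$ is nondecreasing and H\"older continuous with exponent $1/2$. At every $y\in\R$, it has the derivative $\beta'(y)=\sum_n(\kappa_n+b_n)(y)\in[0,\infty]$. In particular, its resolvent is differentiable on $\R$. Moreover,
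\[
	\beta'(u)\le F:=\sum_{n=1}^\infty\bigl(M\kappa_n(u)+\one_{\Omega\setminus P_n}Mb_n(u)\bigr)\in L^d(\Omega).
\]
\end{lemma}
\begin{proof}
Let $\kappa(y):=(1+\abs y)^{-1/2}$ and let $J$ be an interval with endpoint $y$. If $\abs J\le(1+\abs y)/2$, then $\kappa\le\sqrt2\,\kappa(y)$ on $J$. In any case, $\int_J\kappa\le(8\abs J)^{1/2}$. Together, these estimates give $M\kappa\le4\kappa$. By scaling and $b_n\le2a_n\kappa_n$, we get
\begin{equation}\label{eq:max}
	M\kappa_n\le4\kappa_n,\qquad Mb_n\le8a_n\kappa_n,\qquad
	\int_J(\kappa_n+b_n)\le9a_n\ell_n(s_n\abs J)^{1/2}.
\end{equation}
The last estimate and \eqref{eq:sn} show that $\beta$ is well defined and H\"older continuous.

If $\sum_n\kappa_n(y)=\infty$, then $\beta'(y)=\infty$ by Fatou's lemma, since all summands are continuous and nonnegative. Otherwise, for large $n$ we have $\kappa_n(y)\le1/2$ and, thus, $\abs{y-c_i}\ge3s_n$ for all $i\in G_n$. The part of $b_n$ near $c_i$ has integral at most $4s_n$, and its support has distance at least $\abs{y-c_i}/3$ from $y$. Hence,
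\[
	Mb_n(y)\le\sum_{i\in G_n}\frac{12s_n}{\abs{y-c_i}}\le8\kappa_n(y)\qquad\text{for large }n .
\]
By dominated convergence, the series for $\beta$ can be differentiated term by term at $y$. The homeomorphism $y\mapsto y+\beta(y)$ thus has a derivative in $[1,\infty]$ everywhere, and its inverse is differentiable.

Finally, \eqref{eq:later} and \eqref{eq:sn} give $a_n\norm{\kappa_n(u)-\one_{P_n}}_{L^d}\le2^{1-n}$, and we have $\abs{P_n}^{1/d}\le2^{-n}$. In view of \eqref{eq:max}, $F\in L^d(\Omega)$. The bound $\beta'(u)\le F$ follows from $b_n(u)=0$ on $P_n$.
\end{proof}

\begin{theorem}\label{thm:general}
Let $d\ge2$ and $\mu\in\MM$, let $\beta$ and $u$ be as constructed from $\mu$, and set $f:=-\Delta u+\beta(u)\in H^*$. Then $B$ is proto-differentiable at $u$ relative to $\beta(u)$, and the proto-derivative has the graph
\[
	\{(h,\beta'(u)h)\mid h\in H,\ h=0\ \mu\text{-a.e.}\}.
\]
It is not maximally monotone if $\mu\ne0$. For every $g\in H^*$, we have
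\[
	S_\tau(g)\weakly h,\qquad\norm{S_\tau(g)-h}^2\to\int h^2\dd\mu\qquad\text{as }\tau\searrow0,
\]
where $h\in H\cap L^2(\mu)$ is the variational solution of $-\Delta h+\beta'(u)h+h\mu=g$.
\end{theorem}
\begin{proof}
For $\mu\ne0$, the stated operator is a proper restriction of the monotone operator $h\mapsto\beta'(u)h$ on $H$. We apply Lemma~\ref{lem:criterion} with $V=\beta'(u)$ and $N(h)=\int h^2\dd\mu$. By Taylor's formula,
\[
	Q_\tau(h)=\sum_{n=1}^\infty\int_\Omega h^2\int_0^1(1-\theta)(\kappa_n+b_n)(u+\theta\tau h)\dd\theta\dd x .
\]
For $n\ge1$, let $Q_\tau^n(h)$ be the contribution of $b_n$ on $P_n$, that is,
\begin{equation}\label{eq:Qn}
	Q_\tau^n(h)=\frac1{\tau^2}\int_{P_n}\int_0^\infty(\tau\abs h-z)^+\,b_n\bigl(u+z\operatorname{sign}h\bigr)\dd z\dd x .
\end{equation}
The remainder is of the form $Q_\tau^0(h)=\int_\Omega F_{\tau,h}\,h^2\dd x$ with $0\le F_{\tau,h}\le F$.

Let $\tau_k\searrow0$ and $h_k\weakly h$. Then $h_k^2\to h^2$ in $L^{d/(d-1)}(\Omega)$ and, along a subsequence, $\tau_kh_k\to0$ a.e. Dominated convergence, first for the series and then on $\Omega$, gives $F_{\tau_k,h_k}\to\beta'(u)/2$ in $L^d(\Omega)$. The limit does not depend on the subsequence, so
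\begin{equation}\label{eq:regular}
	Q_{\tau_k}^0(h_k)\to Q(h).
\end{equation}
Since $Q_\tau\ge Q_\tau^0$, this proves the first inequality in (a).

As before, let $t_{m+1}\le\tau<t_m$. For the second inequality in (a), we use the window $I_\tau=(m/2+\sqrt m,\,m]$ and fix $\delta\in(0,1)$. For small $\tau$ and all $n\in I_\tau$, we have $[\delta\tau/2,\delta\tau]\subset[2t_{2n},t_n]$. Restricting the inner integral in \eqref{eq:Qn} to this interval, we get
\[
	Q_\tau^n(h)\ge\frac{\delta a_n}2\int_{P_n}(\abs h-\delta)^+\dd x .
\]
Further, $a_n\int_{\TT_n\setminus P_n}\abs h\dd x\le2^{-n}\norm h_{L^2}$ by \eqref{eq:later}. With \eqref{eq:an}, it follows that
\[
	\sum_{i\in G(\tau)}q_i[\abs h]_{T_i}
	\le C\delta+\sum_{n\in I_\tau}\frac{a_n}n\int_{\TT_n}(\abs h-\delta)^+\dd x
	\le C\delta+\frac2m\Bigl(\frac2\delta Q_\tau(h)+\norm h_{L^2}\Bigr),
\]
where $C$ does not depend on $\delta$. Since $\delta$ was arbitrary, every sequence as in (a) satisfies the assumption of Lemma~\ref{lem:strange}(ii). This completes the proof of (a).

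For (b), we use the window $I_\tau=(m/2-\sqrt m,\,m+\sqrt m]$. Given $\varphi\in C_c^\infty(\Omega)$ with $\abs\varphi\le L$, we set $\varphi_\tau:=\varphi-\varphi\Psi_\tau$. Lemma~\ref{lem:strange}(i) and \eqref{eq:regular} yield
\[
	\varphi_\tau\weakly\varphi,\qquad\norm{\varphi_\tau-\varphi}^2\to N(\varphi),\qquad Q_\tau^0(\varphi_\tau)\to Q(\varphi).
\]
Let $\tau$ be small, so that $\abs{\varphi_\tau}\le L$. For $n\in I_\tau$, we have $\varphi_\tau=0$ on $\TT_n$. For $n\le m/2-\sqrt m$, we have $t_{2n}\ge4^{\sqrt m}\tau\ge L\tau$. In both cases, $Q_\tau^n(\varphi_\tau)=0$. For the remaining $n$, we use $\int_\R b_n\le4\ell_ns_n\le2t_{n-1}$ in \eqref{eq:Qn} and obtain
\[
	\sum_{n>m+\sqrt m}Q_\tau^n(\varphi_\tau)\le\frac{2L\abs\Omega}{t_{m+1}}\sum_{n>m+\sqrt m}t_{n-1}\le C2^{-\sqrt m}\to0 .
\]
This proves (b).
\end{proof}

The choice of the Lebesgue measure for $\mu$ leads back to the operator $Z$ of \cite{W}.

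\begin{corollary}\label{cor:Z}
For every bounded domain $\Omega\subset\R^d$, $d\ge2$, there are a nondecreasing H\"older continuous $\beta\colon\R\to\R$ with everywhere differentiable resolvent and a continuous $u\in H$ such that the proto-derivative of $B$ at $u$ is $Z$. At $f=-\Delta u+\beta(u)$, the solution operator has the weak G\^ateaux derivative
\[
	\bigl(-\Delta+\beta'(u)+1\bigr)^{-1},
\]
but it has no strong directional derivative in any direction $g\ne0$.
\end{corollary}

The value $\beta'=\infty$ cannot be avoided here. Indeed, let $u$ be continuous and let $\beta$ have at most linear growth and a finite derivative everywhere. The relatively closed sets
\[
	\{x\in\Omega\mid\abs{\beta(u(x)+y)-\beta(u(x))}\le n\abs y\ \ \forall y\in\R\},\qquad n\in\N,
\]
cover $\Omega$. By Baire's theorem, one of them contains a ball. For every smooth $h$ supported in this ball, $B_\tau(h)\to\beta'(u)h$ in $L^2(\Omega)$, so the proto-derivative cannot be $Z$.

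\section{Conditions for maximality}\label{sec:positive}
We finally check that both examples need $d\ge2$ and a nonlinearity which is not Lipschitz continuous.

\begin{theorem}\label{thm:positive}
Let $\beta$ be maximally monotone and of at most linear growth. Assume that $d=1$ or that $\beta$ is Lipschitz continuous. If $B$ is proto-differentiable at $u$ relative to $\lambda\in B(u)$, then the proto-derivative $D$ is maximally monotone.
\end{theorem}
\begin{proof}
For $g\in L^2(\Omega)$, let $h_\tau:=S_\tau(g)$ and $\xi_\tau:=g+\Delta h_\tau\in B_\tau(h_\tau)\subset L^2(\Omega)$. We claim that $\{\xi_\tau\}$ is relatively compact in $H^*$. If $\beta$ is Lipschitz continuous, this follows from $\abs{\xi_\tau}\le C\abs{h_\tau}$.

For $d=1$, we use the $L^1$-estimate from \cite{BrS}, whose proof is short. Monotonicity gives $\xi_\tau h_\tau\ge0$ a.e. Testing $-h_\tau''+\xi_\tau=g$ with $\max\{-1,\min\{1,h_\tau/\varepsilon\}\}$ and letting $\varepsilon\searrow0$, we find
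\[
	\int_{\{h_\tau\ne0\}}\abs{\xi_\tau}\dd x\le\int_{\{h_\tau\ne0\}}\abs g\dd x .
\]
Since $h_\tau\in H^2(\Omega)$, we have $\xi_\tau=g$ a.e.\ on $\{h_\tau=0\}$. Thus, $\xi_\tau$ is bounded in $L^1(\Omega)$, which embeds compactly into $H^*$.

In both cases, $(h_\tau,\xi_\tau)$ converges along a sequence $\tau_k\searrow0$, so $g$ lies in the range of $-\Delta+D$. This range is closed, because $D$ is monotone with closed graph. Hence it equals $H^*$, and Minty's theorem gives the claim.
\end{proof}

It was observed in \cite{W} that the maximality assumption in \cite[Theorem~1]{AR} is needed for general operators. By Theorem~\ref{thm:sign}, it is already needed for the subdifferential of the $L^1$-norm on $H_0^1(\Omega)$ if $d\ge2$, whereas it holds automatically for this operator if $d=1$.

\end{document}
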